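# Strong convergence of Scholtes' relaxation for optimal control problems with terminal complementarity constraints and vanishing control costs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Benita and Mehlitz proved that bounded sequences of KKT points of Scholtes' relaxation have subsequences converging strongly to Clarke-stationary points, given controllable linear dynamics, unconstrained controls, a positive control cost, and a constraint qualification. We extend their theorem to control-affine systems with convex control constraints under a weaker qualification condition. Our main result is that the control cost may be zero, or tend to zero at any speed, if the control set is definable in an o-minimal structure (e.g., semialgebraic), the control fields commute, and the limit satisfies a strict generalized Legendre–Clebsch condition. The controls then converge in $L^q$ for $q<2$, and for all finite $q$ if the control set is bounded. Nothing is assumed about the arrangement of bang and singular arcs. For linear tracking problems with injective input matrix and polyhedral control set, convergence of states and controls needs no constraint qualification. Examples show that definability and the strictness of the Legendre–Clebsch condition cannot be omitted and that the restriction $q<2$ is sharp.

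**Keywords** Complementarity constraints · Optimal control · Relaxation · Singular controls · O-minimal structures

**Mathematics Subject Classification** 49K15 · 49K40 · 49M20 · 90C33

## 1 Introduction

Let $T>0$, $I:=(0,T)$, $\mathcal L:=\{1,\dots,l\}$, and $\mathcal K:=\{1,\dots,k\}$. Writing $x_T:=x(T)$, we study the problem

$$
\begin{aligned}
J_\sigma(x,u)&\to\min_{x,u}\\
\dot x=a(x)+B(x)u,\quad u&\in U&&\text{a.e. on } I\\
x(0)&=0\\
g_i(x_T)&\le0&&i\in\mathcal L\\
0\le G_j(x_T)\perp H_j(x_T)&\ge0&&j\in\mathcal K
\end{aligned}\tag{P}
$$

in the variables $(x,u)\in H^1(I)^n\times L^2(I)^m$, where

$$
J_\sigma(x,u):=f(x_T)+\int_I\ell(x(t)-x_{\rm d}(t))\,\mathrm dt+\tfrac\sigma2\|u-u_{\rm d}\|_{L^2}^2 .
$$

The following hypotheses are in force throughout.

**Assumption 1.1** The functions $f,g_i,G_j,H_j\colon\mathbb R^n\to\mathbb R$ are of class $C^1$. The function $\ell$, the vector field $a$, and the columns $b_1,\dots,b_m$ of $B$ are of class $C^2$, and $a$ and $B$ grow at most linearly. The set $U\subset\mathbb R^m$ is nonempty, closed, and convex. Finally, $\sigma\ge0$, $x_{\rm d}\in H^1(I)^n$, and $u_{\rm d}\in L^2(I)^m$.

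We speak of the *linear tracking model* if $a(x)=\mathbf Ax$, $B(x)=\mathbf B$, and $\ell=\frac12|\cdot|^2$. Building on their optimality conditions in [2], Benita and Mehlitz [3] applied the relaxation of Scholtes [16] to this model, with $U=\mathbb R^m$, $\sigma>0$, and a controllable pair $(\mathbf A,\mathbf B)$. By [3, Theorem 3.2], a bounded sequence of Karush–Kuhn–Tucker (KKT) points of the relaxed problems has a subsequence converging in norm to a Clarke-stationary point, provided a Mangasarian–Fromovitz-type condition holds at the weak limit. This carries over a finite-dimensional result of Hoheisel, Kanzow, and Schwartz [11].

In finite dimensions, inexact solutions, weaker constraint qualifications, and other relaxations have been studied, see e.g. [1,12,14]. There, weak and strong convergence coincide. Luo and Chen [15] treat linear control problems with mixed constraints and terminal stochastic linear complementarity constraints. They consider global minimizers and keep a positive control cost.

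In [3], strong convergence comes from solving the stationarity condition for the control, which requires division by $\sigma$. For $\sigma=0$ and compact $U$, weak convergence still implies strong convergence if the limit is bang-bang, see [17] and [6, Theorem 2.8]. Singular controls behave differently. Domínguez Corella and Wachsmuth [6, Theorem 4.7] showed that a strict local minimizer of an affine problem is stable in $L^1$ under all small linear perturbations of the objective only if it is bang-bang. Felgenhauer [10] obtained stability under parameter perturbations for scalar controls of bang-singular-bang structure which satisfy higher-order sufficient optimality conditions.

We prove strong convergence for $\sigma=0$ with any number of inputs, without prescribing a switching structure, and without any optimality of the iterates or their limit (Theorem 3.1). Besides boundedness and a constraint qualification, we need a definable set $U$, commuting fields $b_i$, and a pointwise strict generalized Legendre–Clebsch condition. The last two requirements are automatic in the linear tracking model with injective $\mathbf B$. The case $\sigma>0$ of Theorem 3.1 contains [3, Theorem 3.2]. As in [3], the limits are Clarke-stationary and no rate is obtained. The main new tool is a second-order semicontinuity property of definable convex functions, which rules out oscillations of the controls.

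Section 2 establishes this property and derives a compactness result from it. Section 3 contains the convergence theorems. In Sect. 4, we show by examples that the hypotheses are needed, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Normal cones

For a closed convex set $U$, we denote the projection by $\Pi_U$ and the normal cone by $N_U$, with $N_U(v)=\varnothing$ for $v\notin U$. In this section, $I'$ is a bounded open interval. We omit the domain and the number of components from function spaces when they are clear, and we write

$$\Delta_\tau\varphi(t):=\tau^{-2}\big(\varphi(t+\tau)-2\varphi(t)+\varphi(t-\tau)\big).$$

**Lemma 2.1** *Let $s^r\ge0$ and $y^r,u^r,c^r\in L^2(I')^m$ satisfy $c^r\to c$ in $L^2$ and*
$$y^r-s^r(u^r-c^r)\in N_U(u^r)\quad\text{a.e.}\tag{1}$$

1. *If $s^r\to s$, $y^r\to y$ in $L^2$, and $u^r\rightharpoonup u$ in $L^2$, then $y-s(u-c)\in N_U(u)$ a.e.*
2. *Given $\eta^r\ge0$ with $\eta^r\to0$, one can change $u^r$ and $c^r$ by null sequences in $L^2$ so that (1) persists, $c^r$ is smooth, and $\eta^r\|c^r\|_{C^2}\to0$.*

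*Proof* The set of $U$-valued functions in $L^2$ is weakly closed. For each such function $v$, we have $\int\langle y^r-s^r(u^r-c^r),v-u^r\rangle\le0$. This inequality passes to the limit by weak lower semicontinuity of the norm. Taking $v$ constant on a measurable set and equal to $u$ elsewhere gives the first assertion.

For the second, choose smooth $\tilde c^r\to c$ in $L^2$, repeating terms so often that $\eta^r\|\tilde c^r\|_{C^2}\to0$. If $s^r=0$, keep $u^r$. Otherwise, (1) means $u^r=\Pi_U(c^r+y^r/s^r)$, and $\tilde u^r:=\Pi_U(\tilde c^r+y^r/s^r)$ satisfies $|\tilde u^r-u^r|\le|\tilde c^r-c^r|$. □

### 2.2 Definable convex functions

*Definable* refers to a fixed o-minimal structure on the real field. The basic example is the class of semialgebraic sets, which includes polyhedra, balls, and their products and intersections. We use the following standard facts, see [7,8].

- First-order formulas in definable data describe definable sets, and definable families of nonempty sets have definable selections.
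- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
- Given finitely many definable sets and functions, there is a compatible cylindrical decomposition into finitely many $C^2$-cells on which the functions are $C^2$. A coordinate projection maps each cell diffeomorphically onto an open set.
- A definable subset of $\mathbb R^j$ with empty interior is a null set, and its closure has dimension less than $j$.

The next lemma is of a kind familiar from stratification theory.

**Lemma 2.2** *Let $W\subset\mathbb R^j$ be an open ball and let $\varphi\colon W\times(0,1)\to\mathbb R$ be definable and bounded. Then, on some smaller ball, $\varphi(\cdot,\varepsilon)$ converges in $C^1$ as $\varepsilon\downarrow0$.*

*Proof* Call a set $W'\times(0,\varepsilon')$, with $W'$ an open ball, a box. In any finite definable partition of a box, one part contains a box. Indeed, a compatible cell decomposition has a cell $\{(w,\varepsilon)\mid w\in C,\ 0<\varepsilon<\zeta(w)\}$ with $C$ open and $\zeta$ positive and continuous.

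Fix $i$. After shrinking the box, $\varphi$ is $C^2$ and $\partial_{w_i}\varphi$ has constant sign. By Fubini's theorem, $\int|\partial_{w_i}\varphi(w,\varepsilon)|\,\mathrm dw$ is then bounded in $\varepsilon$. By Fatou's lemma, $L(w):=\lim_{\varepsilon\downarrow0}|\partial_{w_i}\varphi(w,\varepsilon)|$ is finite a.e. Hence some definable set $\{L\le c\}$ has positive measure and contains a ball. Over this ball, $\{|\partial_{w_i}\varphi|>c+1\}$ contains no box, so its complement does.

Repeating this argument for each $i$, and then for the first derivatives, we find a box on which the first and second $w$-derivatives of $\varphi$ are bounded. Since the pointwise limit exists, the Arzelà–Ascoli theorem applies. □

For the rest of this subsection, let $h\colon\mathbb R^N\to\mathbb R\cup\{\infty\}$ be proper, convex, lower semicontinuous, and definable. For $v\in\partial h(y)$ and $\tau>0$, set

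$$R_\tau(y,v,d):=2\tau^{-2}\big(h(y+\tau d)-h(y)-\tau\langle v,d\rangle\big)\in[0,\infty].$$

The following result can be viewed as a second-order counterpart of the projection formula of Bolte, Daniilidis, Lewis, and Shiota [4].

**Lemma 2.3** *The set $\operatorname{dom}h$ is a finite union of sets $\gamma(V)$ with the following properties. The set $V\subset\mathbb R^j$ is open, $\gamma$ and $h\circ\gamma$ are $C^2$, and $\pi\circ\gamma=\mathrm{id}$ for a linear map $\pi$. Moreover, for all $w\in V$ and $e\in\mathbb R^j$,*
$$\liminf_{i\to\infty}R_{\tau_i}(y_i,v_i,d_i)\ge Q(w,e,v):=(h\circ\gamma)''(w)[e,e]-\langle v,\gamma''(w)[e,e]\rangle\tag{2}$$
*whenever $v_i\in\partial h(y_i)$, $(y_i,v_i,d_i)\to(\gamma(w),v,\gamma'(w)e)$, and $\tau_i\downarrow0$.*

*Proof* We show by induction on the dimension that each definable subset of $\operatorname{dom}h$ is such a union. By cell decomposition, it suffices to treat one cell $\gamma(V)$ having all properties except possibly (2). For $j=0$, (2) just says $R\ge0$.

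Let $j\ge1$. Let $Z$ consist of all $w\in V$ for which there are $e$, $v\in\partial h(\gamma(w))$, and $c>0$ such that, for each $\varepsilon\in(0,1)$, some $(y,z,d,\tau)$ satisfies

$$
\begin{gathered}
z\in\partial h(y),\qquad 0<\tau<\varepsilon,\qquad |y-\gamma(w)|+|z-v|+|d-\gamma'(w)e|<\varepsilon,\\
R_\tau(y,z,d)\le Q(w,e,v)-c .
\end{gathered}\tag{3}
$$

The set $Z$ is definable, and (2) holds outside $Z$ because the graph of $\partial h$ is closed. If $Z$ has empty interior, we keep $\gamma(V\setminus\operatorname{cl}Z)$ and apply the induction hypothesis to $\gamma(V\cap\operatorname{cl}Z)$.

Suppose that $Z$ contains a ball. Select $e,v,c$ as definable functions of $w$, and $y,z,d,\tau$ as definable functions of $(w,\varepsilon)$. On a smaller ball, $\gamma$ and $v$ are bounded, and hence so are $y$ and $z$. By Lemma 2.2, we may assume $y(\cdot,\varepsilon)\to\gamma$ and $z(\cdot,\varepsilon)\to v$ in $C^1$.

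Fix $w$ in this ball and $e:=e(w)$. Abbreviate
$$y(s):=y(w+se,\varepsilon),\quad z(s):=z(w+se,\varepsilon),\quad d:=d(w,\varepsilon),\quad\tau:=\tau(w,\varepsilon).$$
The subgradient inequalities
$$\langle z(s),y(s')-y(s)\rangle\le h(y(s'))-h(y(s))\le\langle z(s'),y(s')-y(s)\rangle$$
show that $(h\circ y)'=\langle z,y'\rangle$. Combining this with
$$h(y(0)+\tau d)\ge h(y(\tau))+\langle z(\tau),y(0)+\tau d-y(\tau)\rangle$$
gives
$$\tfrac{\tau^2}2R_\tau(y(0),z(0),d)\ge\int_0^\tau\langle z(s)-z(0),y'(s)\rangle\,\mathrm ds+\langle z(\tau)-z(0),\,y(0)+\tau d-y(\tau)\rangle .$$

As $\varepsilon\downarrow0$, we have $d\to\gamma'(w)e$, and $y'(s)\to\gamma'(w)e$ and $z'(s)\to v'(w)e$ uniformly for $s\in[0,\tau]$. Thus the last term is $o(\tau^2)$, and
$$\liminf_{\varepsilon\downarrow0}R_\tau(y(0),z(0),d)\ge\langle v'(w)e,\gamma'(w)e\rangle .$$

For any $w\in V$ and $v\in\partial h(\gamma(w))$, the function $h\circ\gamma-\langle v,\gamma\rangle$ is minimal at $w$, so
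$$(h\circ\gamma)'(w)=v^\top\gamma'(w).\tag{4}$$
Inserting $v=v(w)$ and differentiating yields $\langle v'(w)e,\gamma'(w)e\rangle=Q(w,e,v(w))$. This contradicts (3). □

We now transfer (2) to curves, which need not be definable.

**Corollary 2.1** *Let $Y\in H^2(I')^N$ satisfy $Y\in\operatorname{dom}h$ a.e. For almost every $t_0\in I'$, there is $\kappa\in\mathbb R$ with the following properties.*

1. *We have $\Delta_\tau(h\circ Y)(t_0)\to\kappa$ as $\tau\downarrow0$ within a set of right density one at $0$.*
2. *If $v_i\in\partial h(y_i)$, $(y_i,v_i,d_i)\to(Y(t_0),v,\pm\dot Y(t_0))$, and $\tau_i\downarrow0$, then*
$$\liminf_{i\to\infty} R_{\tau_i}(y_i,v_i,d_i)\ge\kappa-\langle v,\ddot Y(t_0)\rangle.$$

*Proof* Fix a piece $\gamma(V)$ from Lemma 2.3, and put $E:=Y^{-1}(\gamma(V))$ and $w:=\pi\circ Y$. On the open set $w^{-1}(V)\supset E$, the functions $\gamma\circ w$ and $h\circ\gamma\circ w$ are locally in $H^2$. Since $Y=\gamma\circ w$ on $E$,
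$$\dot Y=\gamma'(w)\dot w,\qquad\ddot Y=\gamma''(w)[\dot w,\dot w]+\gamma'(w)\ddot w\qquad\text{a.e. on }E.$$
Let $t_0\in E$ be a density point at which these formulas hold and $\dot w$ is differentiable. Let $\kappa$ be the second derivative of $h\circ\gamma\circ w$ at $t_0$. The first assertion holds along those $\tau$ with $t_0\pm\tau\in E$. By (4), every $v\in\partial h(Y(t_0))$ satisfies $\kappa-\langle v,\ddot Y(t_0)\rangle=Q(w(t_0),\pm\dot w(t_0),v)$. So the second assertion follows from (2). □

### 2.3 A compactness result

The proof below uses defect measures, a standard device for weakly convergent sequences, see [9]. Corollary 2.1 provides the required sign.

**Proposition 2.1** *Let $U$ be nonempty, closed, convex, and definable, and let $M\colon\overline{I'}\to\mathbb R^{m\times m}$ be continuous. Suppose that $0\le s^r\to0$, $c^r\to c$ and $u^r\rightharpoonup u$ in $L^2(I')^m$, $\psi^r\rightharpoonup\psi$ in $H^2(I')^m$, and*
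$$\psi^r-s^r(u^r-c^r)\in N_U(u^r)\ \text{ a.e.},\qquad \ddot\psi^r-\ddot\psi-M(u^r-u)\to0\ \text{ in }L^2.\tag{5}$$
*Put $F(t):=\operatorname{argmax}_{v\in U}\langle\psi(t),v\rangle$ and assume that, for almost every $t$,*
$$\langle v-u(t),M(t)(v-u(t))\rangle>0\qquad\forall v\in F(t)\setminus\{u(t)\}.\tag{6}$$
*Then $u^r\to u$ in $L^q$ for all $q\in[1,2)$.*

*Proof* The hypotheses pass to subsequences, so it suffices to prove convergence along one. Apply Lemma 2.1 with $\eta^r:=s^r$ and absorb $s^rc^r$ into $\psi^r$. We may thus assume $c^r=0$. The same lemma gives $u(t)\in F(t)$ a.e. By compact embedding, $\psi^r\to\psi$ in $C^1$.

*Step 1: Defect measures.* Along a subsequence, there are finite Radon measures on $I'$ with
$$|u^r-u|^2\overset{*}{\rightharpoonup}\mathfrak m_1,\qquad\langle u^r-u,M(u^r-u)\rangle\overset{*}{\rightharpoonup}\mathfrak m_2 .$$
Let $D_1$ and $D_2$ be the densities of their absolutely continuous parts. Weak convergence and (5) give
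$$|u^r|^2\overset{*}{\rightharpoonup}|u|^2+\mathfrak m_1,\qquad\langle u^r,\ddot\psi^r\rangle\overset{*}{\rightharpoonup}\langle u,\ddot\psi\rangle+\mathfrak m_2.\tag{7}$$

The function
$$h(y,s):=\sup_{v\in U}\big(\langle y,v\rangle-\tfrac s2|v|^2\big)$$
is proper, convex, lower semicontinuous, and definable on $\mathbb R^{m+1}$. Call $(y,s,v)$ *admissible* if $s\ge0$ and $y-sv\in N_U(v)$. Then $v$ attains the supremum, so $(v,-\frac12|v|^2)\in\partial h(y,s)$. In this case, we write
$$\widehat R_\tau(y,s,v,d):=R_\tau\big((y,s),(v,-\tfrac12|v|^2),(d,0)\big).$$

The triples $(\psi^r(t),s^r,u^r(t))$ are admissible a.e. Hence the functions $\varphi^r:=h(\psi^r,s^r)=\langle\psi^r,u^r\rangle-\frac{s^r}2|u^r|^2$ converge as distributions to $\varphi:=h(\psi,0)=\langle\psi,u\rangle$. With $d^r_\pm(t):=(\psi^r(t\pm\tau)-\psi^r(t))/\tau$, we have a.e.
$$\Delta_\tau\varphi^r-\langle u^r,\Delta_\tau\psi^r\rangle=\tfrac12\sum_\pm\widehat R_\tau(\psi^r,s^r,u^r,d^r_\pm)\ge0.\tag{8}$$
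As $\tau\downarrow0$, $\Delta_\tau\psi^r\to\ddot\psi^r$ in $L^2_{\rm loc}$. Letting first $\tau\downarrow0$ and then $r\to\infty$, we obtain $\ddot\varphi\ge\langle u,\ddot\psi\rangle+\mathfrak m_2$ in the sense of distributions. In particular, $\ddot\varphi$ is a Radon measure, and $\varphi$ agrees a.e. with a continuous function $\tilde\varphi$.

For $t_0\in I'$, let $\chi_\tau(t):=\tau^{-2}\max\{\tau-|t-t_0|,0\}$. Almost every $t_0$ has the following properties:

- Corollary 2.1 holds at $t_0$ for $Y:=(\psi,0)$, with some $\kappa$;
- $\varphi(t_0)=\tilde\varphi(t_0)$, $u_0:=u(t_0)\in F(t_0)$, and (6) holds;
- $t_0$ is an $L^2$-Lebesgue point of $u$ and $\ddot\psi$;
- $\int\chi_\tau\,\mathrm d\mathfrak m_i\to D_i(t_0)\in\mathbb R$ as $\tau\downarrow0$, for $i=1,2$.

Fix such a point and let $\delta>0$.

*Step 2: $D_2(t_0)\le0$.* For all admissible $(y,s,v)$ with $(y,s,d,\tau)$ close enough to $(\psi(t_0),0,\pm\dot\psi(t_0),0)$,
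$$\widehat R_\tau(y,s,v,d)\ge\kappa-\langle v,\ddot\psi(t_0)\rangle-\delta(1+|v|^2).\tag{9}$$
Indeed, along a violating sequence the right-hand side is positive, so $v$ stays bounded. A convergent subsequence then contradicts Corollary 2.1.

Since $\psi^r\to\psi$ in $C^1$, we may insert (9) into (8) on a fixed neighborhood of $t_0$, for all large $r$ and small $\tau$. Taking the same limits as before and using (7), we get on this neighborhood
$$\ddot\varphi\ge\mathfrak m_2+\langle u,\ddot\psi-\ddot\psi(t_0)\rangle+\kappa-\delta(1+|u|^2+\mathfrak m_1).$$
Integrate $\chi_\tau$ against both sides. The left-hand side gives $\Delta_\tau\tilde\varphi(t_0)$. This equals $\Delta_\tau(h\circ Y)(t_0)$ for almost every $\tau$, and so tends to $\kappa$ along some sequence $\tau\downarrow0$. Consequently,
$$D_2(t_0)\le\delta\big(1+|u_0|^2+D_1(t_0)\big).$$
As $\delta$ is arbitrary, $D_2(t_0)\le0$.

*Step 3: $D_1(t_0)=0$.* By (6) and compactness, there is $C>0$ such that $C\langle w,M(t_0)w\rangle\ge2\delta$ for all $w\in F(t_0)-u_0$ with $|w|^2=\delta$. We claim that
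$$|v-u_0|^2\le\delta+C\langle v-u_0,M(t)(v-u_0)\rangle\tag{10}$$
for all admissible $(y,s,v)$ with $(t,y,s)$ close enough to $(t_0,\psi(t_0),0)$.

Otherwise, take a violating sequence $(t_i,y_i,s_i,v_i)$. Put $w_i:=\vartheta_i(v_i-u_0)$, where $\vartheta_i\in(0,1]$ is maximal subject to $|w_i|^2\le\delta$. We may assume $w_i\to w$. Convexity gives $u_0+w_i\in U$, and the maximizing property of $v_i$ gives $\langle y_i,w_i\rangle\ge-\frac{s_i}2|u_0|^2$. Hence $w\in F(t_0)-u_0$. Moreover,
$$|w_i|^2>\vartheta_i^2\delta+C\langle w_i,M(t_i)w_i\rangle .$$
If $|w|^2=\delta$, the limit of this inequality gives $\delta\ge2\delta$. If $|w|^2<\delta$, then $\vartheta_i=1$ eventually, and the limit together with (6) gives $|w|^2\ge\delta$. Both are impossible, which proves (10).

Insert $v=u^r(t)$ into (10) and let $r\to\infty$. Near $t_0$, we obtain
$$\mathfrak m_1+|u-u_0|^2\le\delta+C\big(\mathfrak m_2+\langle u-u_0,M(u-u_0)\rangle\big).$$
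Testing with $\chi_\tau$ and letting $\tau\downarrow0$ yields $D_1(t_0)\le\delta+CD_2(t_0)\le\delta$. Thus $D_1(t_0)=0$.

*Step 4: Conclusion.* We have shown that $\mathfrak m_1$ is singular. So there are compact sets $E\subset I'$ with $\mathfrak m_1(E)=0$ and $|I'\setminus E|$ arbitrarily small. For these, $\limsup_r\int_E|u^r-u|^2\le\mathfrak m_1(E)=0$. By Hölder's inequality, $\int_{I'\setminus E}|u^r-u|^q$ is at most a constant times $|I'\setminus E|^{1-q/2}$, uniformly in $r$. The assertion follows. □

## 3 Convergence of Scholtes' relaxation

Let $0<\theta^r\to0$ and $0\le\sigma^r\to\sigma$. No relation between the two sequences is required, and $\sigma^r\equiv\sigma$ is allowed. The relaxed problem $(\mathrm P^r)$ arises from (P) by replacing $\sigma$ with $\sigma^r$ and the complementarity constraints with
$$G_j(x_T)\ge0,\qquad H_j(x_T)\ge0,\qquad G_j(x_T)H_j(x_T)\le\theta^r\qquad j\in\mathcal K.$$
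To state the stationarity systems, we abbreviate
$$
\begin{aligned}
A(x,u)&:=a'(x)+\sum_{i=1}^mu_ib_i'(x),\\
\Gamma(z,\lambda,\mu,\nu)&:=\sum_{i\in\mathcal L}\lambda_i\nabla g_i(z)-\sum_{j\in\mathcal K}\big[\mu_j\nabla G_j(z)+\nu_j\nabla H_j(z)\big].
\end{aligned}
$$
In the setting of [3], the next two definitions reduce to the ones given there.

**Definition 3.1** A feasible point $(x^r,u^r)$ of $(\mathrm P^r)$ is a *KKT point* if there are $p^r\in H^1(I)^n$ and nonnegative $\lambda^r\in\mathbb R^l$, $\alpha^r,\beta^r,\xi^r\in\mathbb R^k$ such that
$$
\begin{aligned}
&-\dot p^r=A(x^r,u^r)^\top p^r+\nabla\ell(x^r-x_{\rm d})\quad\text{a.e.},\\
&-B(x^r)^\top p^r-\sigma^r(u^r-u_{\rm d})\in N_U(u^r)\quad\text{a.e.},\\
&p^r_T=\nabla f(x^r_T)+\Gamma(x^r_T,\lambda^r,\mu^r,\nu^r),\\
&\lambda^r_ig_i=\alpha^r_jG_j=\beta^r_jH_j=\xi^r_j(G_jH_j-\theta^r)=0\quad i\in\mathcal L,\ j\in\mathcal K.
\end{aligned}
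$$
Here $\mu_j^r:=\alpha^r_j-\xi^r_jH_j$ and $\nu^r_j:=\beta^r_j-\xi^r_jG_j$, and the constraint functions are evaluated at $x^r_T$.

For a feasible point $(\bar x,\bar u)$ of (P), let $\Lambda$ be the cone of all $(\lambda,\mu,\nu)$ with
$$\lambda_i\ge0,\qquad\lambda_ig_i(\bar x_T)=\mu_jG_j(\bar x_T)=\nu_jH_j(\bar x_T)=0,\qquad\mu_j\nu_j\ge0$$
for all $i\in\mathcal L$ and $j\in\mathcal K$. For $\rho\in\{0,1\}$, consider the system
$$
\begin{aligned}
&-\dot p=A(\bar x,\bar u)^\top p+\rho\nabla\ell(\bar x-x_{\rm d})\quad\text{a.e.},\\
&-B(\bar x)^\top p-\rho\sigma(\bar u-u_{\rm d})\in N_U(\bar u)\quad\text{a.e.},\\
&p_T=\rho\nabla f(\bar x_T)+\Gamma(\bar x_T,\lambda,\mu,\nu),\qquad(\lambda,\mu,\nu)\in\Lambda.
\end{aligned}\tag{11}
$$

**Definition 3.2** The point $(\bar x,\bar u)$ is *Clarke-stationary* (C-stationary) if (11) has a solution for $\rho=1$. It satisfies (CQ) if every solution of (11) for $\rho=0$ has $(\lambda,\mu,\nu)=0$.

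We keep the boundedness hypothesis of [3, Assumption 3.1]. It is automatic for bounded $U$.

**Assumption 3.1** Each $(x^r,u^r)$ is a KKT point of $(\mathrm P^r)$, with multipliers as above, and $\{u^r\}$ is bounded in $L^2$. After passing to a subsequence, $u^r\rightharpoonup\bar u$ in $L^2$. The state belonging to $\bar u$ is denoted by $\bar x$.

**Lemma 3.1** *We have $x^r\to\bar x$ uniformly, and $(\bar x,\bar u)$ is feasible for (P). If $0<\rho^r\to\rho\in\{0,1\}$ and $\rho^r(\lambda^r,\mu^r,\nu^r)\to(\lambda,\mu,\nu)$, then $\rho^rp^r$ converges uniformly to some $p\in H^1$, and $(p,\lambda,\mu,\nu)$ solves (11).*

*Proof* By Gronwall's inequality, $\{x^r\}$ is bounded uniformly, and hence in $H^1$. As the dynamics are affine in $u$, each uniform accumulation point solves the state equation for $\bar u$. Uniqueness gives $x^r\to\bar x$. Feasibility follows from continuity and the weak closedness of the control constraint. Since $\rho^rp^r_T$ converges, the same argument applies to the adjoint equation. The inclusion in (11) follows from Lemma 2.1 with $s^r:=\rho^r\sigma^r$.

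It remains to check that $(\lambda,\mu,\nu)\in\Lambda$. If $\xi^r_j>0$, then $\alpha^r_j=\beta^r_j=0$. If $\xi_j^r=0$, then $(\mu^r_j,\nu^r_j)=(\alpha^r_j,\beta^r_j)$. In both cases,
$$\mu^r_j\nu^r_j\ge0,\qquad\mu^r_jG_j(x^r_T)=\nu^r_jH_j(x^r_T).$$
These relations, and those for $\lambda^r$, survive scaling and limits. Since $G_j(\bar x_T)H_j(\bar x_T)=0$, both sides of the limiting equality vanish. □

For $\sigma=0$, we will assume that the control fields *commute*, that is, $b_i'b_j=b_j'b_i$ for all $i,j$. This holds if $B$ is constant or $m=1$. Let $p$ solve (11) with $\rho=1$, and let $\psi:=-B(\bar x)^\top p$ be the switching function. By commutativity, the control cancels in its derivative, and $\dot\psi=\Phi(\bar x,p,x_{\rm d})$ with
$$\Phi_i(x,p,z):=\langle p,a'(x)b_i(x)-b_i'(x)a(x)\rangle+\langle\nabla\ell(x-z),b_i(x)\rangle .$$
Since $\Phi$ is $C^1$, we have $\psi\in H^2$ and
$$\ddot\psi=M\bar u+\zeta,\tag{12}$$
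where
$$
\begin{aligned}
M_{ij}&:=\langle\nabla_x\Phi_i,b_j\rangle-\langle\nabla_p\Phi_i,b_j'^\top p\rangle,\\
\zeta_i&:=\langle\nabla_x\Phi_i,a\rangle-\langle\nabla_p\Phi_i,a'^\top p+\nabla\ell\rangle+\langle\nabla_z\Phi_i,\dot x_{\rm d}\rangle
\end{aligned}
$$
are evaluated along $(\bar x,p,x_{\rm d})$. With $F(t):=\operatorname{argmax}_{v\in U}\langle\psi(t),v\rangle$, we consider the condition
$$\langle v-\bar u(t),M(t)(v-\bar u(t))\rangle>0\qquad\forall v\in F(t)\setminus\{\bar u(t)\},\ \text{for a.e. }t\in I.\tag{LC}$$
This is a strict form of the generalized Legendre–Clebsch condition, see [13]. It is void at times where $F(t)$ is a singleton, and it requires no uniformity in $t$. In the linear tracking model, $M=\mathbf B^\top\mathbf B$, so (LC) holds whenever $\mathbf B$ is injective.

We can now prove the main result. The normalization argument for its first assertion follows [3,11].

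**Theorem 3.1** *Let Assumptions 1.1 and 3.1 hold, and let $(\bar x,\bar u)$ satisfy (CQ). Then $(\bar x,\bar u)$ is C-stationary. Along a subsequence, $p^r$ converges uniformly to an adjoint state $p$ solving (11) with $\rho=1$. Along this subsequence, the following hold.*

1. *Let $\sigma>0$. Then $x^r\to\bar x$ and $p^r\to p$ in $H^1$, and $\|u^r-\bar u\|_{L^\infty}\to0$. If, in addition, $u_{\rm d}\in H^1$ and $U$ is definable, then $u^r\to\bar u$ in $H^1$.*
2. *Let $\sigma=0$. Assume that $U$ is definable, the control fields commute, and $(\bar x,\bar u,p)$ satisfies (LC). Then*
$$u^r\to\bar u\ \text{ in }L^q,\qquad x^r\to\bar x\ \text{ and }\ p^r\to p\ \text{ in }W^{1,q}$$
*for all $q\in[1,2)$. If $U$ is bounded, this holds for all $q\in[1,\infty)$.*

*Proof* Suppose that $(\lambda^r,\mu^r,\nu^r)$ is unbounded. Along a subsequence, Lemma 3.1 applies with $\rho^r:=|(\lambda^r,\mu^r,\nu^r)|^{-1}\to0$. It gives a solution of (11) with $\rho=0$ and $|(\lambda,\mu,\nu)|=1$, contrary to (CQ). So the multipliers converge along a subsequence, and Lemma 3.1 with $\rho^r:=1$ yields C-stationarity and the uniform convergence of $p^r$. In particular, $\psi^r:=-B(x^r)^\top p^r$ converges uniformly to $\psi:=-B(\bar x)^\top p$.

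Let $\sigma>0$. For large $r$, we have $u^r=\Pi_U(w^r)$ and $\bar u=\Pi_U(w)$, where $w^r:=u_{\rm d}+\psi^r/\sigma^r$ and $w:=u_{\rm d}+\psi/\sigma$. Hence $\|u^r-\bar u\|_{L^\infty}\to0$. The differential equations then show that $x^r$, $p^r$, and $\psi^r$ converge in $H^1$.

If $u_{\rm d}\in H^1$, it follows that $w^r\to w$ in $H^1$. For definable $U$, each component $P$ of $\Pi_U$ is definable and Lipschitz. By the chain rule in [5, Section 5], every absolutely continuous curve $y$ satisfies, for almost every $t$,
$$\tfrac{\mathrm d}{\mathrm dt}P(y(t))=\langle v,\dot y(t)\rangle\quad\text{for all Clarke subgradients $v$ of $P$ at }y(t).$$
The Clarke subdifferential of $P$ is bounded and has a closed graph. Therefore $\dot u^r\to\dot{\bar u}$ a.e. along every subsequence on which $\dot w^r\to\dot w$ a.e. Since $|\dot u^r|\le|\dot w^r|$, Vitali's theorem and the subsequence principle give $u^r\to\bar u$ in $H^1$.

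Now let $\sigma=0$. The computation leading to (12) also gives $\dot\psi^r=\Phi(x^r,p^r,x_{\rm d})$ and $\ddot\psi^r=M^ru^r+\zeta^r$, with coefficients evaluated along $(x^r,p^r,x_{\rm d})$. We have $M^r\to M$ uniformly and $\zeta^r\to\zeta$ in $L^2$. Thus $\psi^r\rightharpoonup\psi$ in $H^2$, and
$$\ddot\psi^r-\ddot\psi-M(u^r-\bar u)=(M^r-M)u^r+\zeta^r-\zeta\to0\quad\text{in }L^2.$$
Proposition 2.1, with $s^r:=\sigma^r$ and $c^r:=u_{\rm d}$, gives $u^r\to\bar u$ in $L^q$ for $q<2$. For bounded $U$, interpolation extends this to all finite $q$. The convergence in $W^{1,q}$ follows from the differential equations. □

*Remark 3.1* Consider the setting of [3], where $U=\mathbb R^m$. For $\rho=0$, system (11) gives $-\dot p=\mathbf A^\top p$ and $\mathbf B^\top p=0$. Controllability forces $p=0$, and the constraint qualification of [3] then gives $(\lambda,\mu,\nu)=0$. So (CQ) holds, and Theorem 3.1 contains [3, Theorem 3.2]. Condition (CQ) is strictly weaker. It holds in all examples of Sect. 4, where $G_1=H_1$ rules out the condition of [3].

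For the linear tracking model with polyhedral $U$, the states and controls converge even if the multipliers are unbounded. Neither (CQ) nor controllability is assumed in the next theorem.

**Theorem 3.2** *Consider the linear tracking model under Assumptions 1.1 and 3.1. Let $U$ be a polyhedron, and let $\sigma>0$ or $\mathbf B$ be injective. Then $u^r\to\bar u$ in $L^q$ and $x^r\to\bar x$ in $W^{1,q}$ for all $q\in[1,2)$, and for all $q\in[1,\infty)$ if $U$ is bounded. If $U=\mathbb R^m$ and $\sigma>0$, then $u^r-\bar u\to0$ in $H^1$.*

*Proof* Write $p^r=p^r_0+e^{\mathbf A^\top(T-\cdot)}p^r_T$, and split $-\mathbf B^\top p^r=\psi^r_0+\omega^r$ accordingly. Since $p_0^r(T)=0$, the sequence $p^r_0$ converges in $H^1$. Moreover,
$$\ddot\psi^r_0=\mathbf B^\top\mathbf Bu^r+\mathbf B^\top(\mathbf A^\top\dot p^r_0+\mathbf Ax^r-\dot x_{\rm d}).$$
So $\psi^r_0$ converges weakly in $H^2$ and satisfies the second condition in (5) with $M=\mathbf B^\top\mathbf B$. The functions $\omega^r$ lie in a finite-dimensional space of real-analytic functions on $\mathbb R$.

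If $U=\mathbb R^m$ and $\sigma>0$, then $\omega^r=\sigma^r(u^r-u_{\rm d})-\psi_0^r$ converges weakly, and hence in every norm of that space. This proves the last assertion.

For the others, it suffices to show $u^r\to\bar u$ in measure. We prove the following claim by induction on the dimension of a polyhedron $P$.

*Claim.* Let $I'\subset I$ be an open interval. Along some subsequence, let $\tilde u^r-u^r\to0$ and $c^r\to c$ in $L^2(I')$, let $\omega^r$ be arbitrary elements of a finite-dimensional space of real-analytic functions on $\mathbb R$, and let
$$\psi^r_0+\omega^r-\sigma^r(\tilde u^r-c^r)\in N_P(\tilde u^r)\quad\text{a.e. on }I'.\tag{13}$$
Then $\tilde u^r\to\bar u$ in measure on $I'$ along this subsequence.

The case $\dim P=0$ is trivial. In the induction step, we may pass to further subsequences. We may also project $\omega^r$ orthogonally onto $L:=\operatorname{span}(P-P)$, which preserves (13).

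If $\{\omega^r\}$ is bounded, we may assume that it converges in $H^2$. For $\sigma=0$, Proposition 2.1 then proves the claim. For $\sigma>0$, it follows from $\tilde u^r=\Pi_P(c^r+(\psi^r_0+\omega^r)/\sigma^r)$.

Otherwise, we may assume that $\eta^r:=\|\omega^r\|_{C^1(\overline{I'})}^{-1}\to0$ and that $\eta^r\omega^r$ tends to an analytic, $L$-valued function $\omega\ne0$. By Lemma 2.1, we can arrange $\eta^r\|c^r\|_{C^2}\to0$. Put $s^r:=\eta^r\sigma^r$ and $y^r:=\eta^r(\psi^r_0+\omega^r+\sigma^rc^r)$. Then $y^r\to\omega$ in $C^1$ and $y^r-s^r\tilde u^r\in N_P(\tilde u^r)$ a.e. The functions $s^r\tilde u^r=\Pi_{s^rP}(y^r)$ are uniformly Lipschitz and tend to zero in $L^2$, hence uniformly. So $\tilde u^r(t)$ maximizes over $P$ a linear form which tends to $\omega(t)$ uniformly in $t$. Also, $\omega\in N_P(\bar u)$ a.e. by Lemma 2.1.

Write $P=\operatorname{conv}\{v_i\}+\operatorname{cone}\{w_j\}$ with finitely many generators. The set of maximizers of $\langle y,\cdot\rangle$ over $P$ is determined by the signs of $\langle y,v_i-v_{i'}\rangle$ and $\langle y,w_j\rangle$. By analyticity, finitely many points divide $I'$ into open intervals on which $\omega$ does not vanish and these signs are constant for $y=\omega(t)$.

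On each such interval, the maximizers form a fixed nonempty face $P'$. We have $\dim P'<\dim P$ because $\omega(t)\in L\setminus\{0\}$. On any relatively compact subinterval, the strict signs persist under small uniform perturbations. Hence $\tilde u^r\in P'$ a.e. there for large $r$, and (13) holds with $P'$ in place of $P$. The induction hypothesis gives convergence in measure on these subintervals, and thus on $I'$. □

## 4 Examples

In all examples, $\dot x=u$, $x_{\rm d}=u_{\rm d}=0$, $\sigma=0$, $\mathcal L=\varnothing$, and $k=1$. In particular, the control fields commute.

### 4.1 Example 1

We construct a compact convex set $U\subset\mathbb R^4$ for which the second assertion of Theorem 3.1 fails, although all hypotheses except definability hold.

Let $\varepsilon_r:=4^{-r}$ for $r\ge1$. Choose a smooth function $\chi$ with support in $(\frac12,2)$ which equals $1$ near $1$, and set
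$$\varrho(s,z):=\sum_{r\ge1}\varepsilon_r^2\,\chi(z/\varepsilon_r)\big(1-\cos(s/\varepsilon_r)\big).$$
The summands have disjoint supports and uniformly bounded Hessians, and the series converges in $C^1$. So $\nabla\varrho$ is Lipschitz with some constant $K>0$. The function
$$\varphi(w):=|w_3-\varrho(w_1,w_2)|+\tfrac K2(w_1^2+w_2^2)$$
is therefore the maximum of two convex $C^1$-functions on $\mathbb R^3$. Define
$$U:=\operatorname{conv}\{(\varphi(w)-\langle v,w\rangle,v)\mid|w|\le7,\ v\in\partial\varphi(w)\}.$$
Each $(v_0,v)\in U$ describes an affine minorant $v_0+\langle v,\cdot\rangle$ of $\varphi$. Hence, for $|w|\le7$, the maximizers of $\langle(1,w),\cdot\rangle$ over $U$ are exactly the points $(\varphi(w)-\langle v,w\rangle,v)$ with $v\in\partial\varphi(w)$.

Number the coordinates of $\mathbb R^4$ from $0$ to $3$, and take $T:=2\pi$, $\sigma^r:=0$, $\theta^r:=(2\pi K\varepsilon_r)^2$, and
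$$\ell(x):=x_1+\tfrac12x_3^2,\qquad f(x):=-x_0-2\pi x_1-x_2,\qquad G_1(x):=H_1(x):=x_2.$$
With $\varepsilon:=\varepsilon_r$, put
$$
\begin{aligned}
w^r(t)&:=\big(t,\ \varepsilon,\ \varepsilon^2(1-\cos(t/\varepsilon))\big),\\
v^r(t)&:=(Kt,K\varepsilon,0)+\cos(t/\varepsilon)\,\big(-\varepsilon\sin(t/\varepsilon),0,1\big)\in\partial\varphi(w^r(t)).
\end{aligned}
$$
Let $u^r:=(\varphi(w^r)-\langle v^r,w^r\rangle,v^r)$ and $p^r:=-(1,w^r)$. Then $-p^r\in N_U(u^r)$, $x^r_2(T)=\sqrt{\theta^r}$, and $x^r_3(t)=\varepsilon\sin(t/\varepsilon)$. It follows that $-\dot p^r=\nabla\ell(x^r)$. The terminal condition holds with $\alpha^r=\beta^r=0$ and $\xi^r=(1-\varepsilon)/(4\pi K\varepsilon)$. So $(x^r,u^r)$ is a KKT point. It is even a global minimizer, since $(\mathrm P^r)$ is convex here.

The weak limit is $\bar u(t)=(-Kt^2/2,Kt,0,0)$, and $p^r(t)\to-(1,t,0,0)$. Since $\nabla\varrho(t,0)=0$, we have $F(t)=\bar u(t)+[-1,1]e_3$. As $M=e_3e_3^\top$, (LC) holds.

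For $\rho=0$, system (11) gives $(\mu+\nu)e_2\in N_U(\bar u)$. We have $\bar u_2=0$, whereas this coordinate takes both signs on $U$, as $w=w^r(t)$ and $w=(0,-1,0)$ show. Thus $\mu+\nu=0$, and $\mu\nu\ge0$ yields (CQ).

Nevertheless, $u^r_3=\cos(\cdot/\varepsilon_r)$ has no subsequence converging in $L^1$.

### 4.2 Example 2

Let $n=m=1$ and $G_1(x)=H_1(x)=x$. In both problems below, $\bar u=0\in\operatorname{int}U$, and (CQ) follows as in Example 1.

First, take $T:=2\pi$, $U:=[-1,1]$, $f:=\ell:=0$, and $\sigma^r:=0$. The controls $u^r(t):=\cos(rt)$ give KKT points with zero multipliers, and no subsequence converges in $L^1$. Here $M=0$. So the strict inequality in (LC) cannot be replaced by a weak one.

Second, take $T:=1$, $U:=\mathbb R$, $\ell(x):=\frac12x^2$, and $f(x):=-x$, so that $M=1$. For $\varepsilon:=4^{-r}$, let $\theta^r:=\varepsilon$, $\sigma^r:=\varepsilon^2$, and
$$x^r(t):=\sqrt\varepsilon\,\frac{\sinh(t/\varepsilon)}{\sinh(1/\varepsilon)},\qquad u^r:=\dot x^r,\qquad p^r:=-\varepsilon^2u^r.$$
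These are KKT points with $\alpha^r=\beta^r=0$ and $\xi^r=(1+p^r_T)/(2\sqrt\varepsilon)>0$. We have $\|u^r\|_{L^1}=\sqrt\varepsilon\to0$, but $\|u^r\|_{L^2}^2\to\frac12$. Hence, for unbounded $U$ and $\sigma=0$, the exponent $q=2$ cannot be admitted in Theorem 3.1 or Theorem 3.2.

## 5 Conclusions

Strong convergence of Scholtes' relaxation does not depend on a positive control cost. For bounded sequences of KKT points satisfying (CQ) in the limit, it persists along a subsequence if the control set is definable, the control fields commute, and (LC) holds, whatever the structure of the singular arcs. For the linear tracking model with injective input matrix and polyhedral control set, the states and controls converge without any constraint qualification. Example 1 shows that convexity and compactness of the control set do not suffice.

We have not obtained convergence rates, and we do not know whether Theorem 3.2 extends from polyhedra to all definable closed convex sets.
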